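# Metric Distortion with Hidden Groups of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric single-winner voting in which the agents belong to $k$ disjoint groups that the mechanism cannot see, and the outcome is judged by its Avg-of-Max cost. The best deterministic distortion is known to be $3$ with full information and $5$ with rankings when all groups have the same size, but $k$ and $2k+1$ when the sizes are arbitrary. We show that one parameter governs the range in between. It is the *imbalance* $\gamma$, the reciprocal of the smallest fraction of the groups (counted fractionally) that contains half of the agents. For every list of group sizes, the best distortion is $\Theta(\gamma)$.

Over instances with imbalance at most $\Gamma$ and any number of groups and alternatives, we find the best distortion exactly. It is $\Gamma+1$ with full information, with or without randomization, and $2\Gamma+1$ for deterministic ordinal mechanisms. For randomized ordinal mechanisms it is $2\Gamma-1$ if only $\Gamma$ is known, and $\Gamma+1$ if the list of group sizes is known. Thus, in the worst case over this class, rankings combined with randomization and the list of sizes do as well as exact distances. Both randomized ordinal bounds are attained by Plurality Veto with suitably weakened vetoes.

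## 1 Introduction

A voting rule rarely sees everything that determines the quality of its decision. *Distortion* (Procaccia and Rosenschein, 2006) measures the resulting loss by comparing, in the worst case, the chosen alternative with the best one. In the metric model, agents and alternatives are points of a metric space, costs are distances, and the rule typically sees only rankings (Anshelevich et al., 2018). See Anshelevich et al. (2021) for a survey.

Amanatidis, Anshelevich, Jerrett and Voudouris (2024) studied a second kind of missing information. The agents are divided into $k$ groups and the objective depends on this division, but the mechanism is *group-oblivious*: it does not know who belongs to which group. For the Max-of-Avg objective, they proved tight deterministic bounds of $3$ with full information about the distances and $5$ with rankings, whether or not the groups have equal sizes. The *Avg-of-Max* objective, which averages the costs of the worst-off members of the groups, behaves differently. Its tight bounds are $3$ and $5$ for groups of exactly equal size, and $k$ and $2k+1$ in general.

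Most electorates lie between these extremes. Consider an association with many branches, one of which has a quarter of the members while the others share the rest equally. The bounds for equal sizes do not apply. Neither do the linear lower bounds, in which a single group holds a majority. Moreover, the sizes of the branches may be public even if a secret ballot hides each voter's branch. We therefore ask:

> *How does the best group-oblivious distortion depend on the sizes of the groups, and does it help to know these sizes?*

### 1.1 Our Contribution

Take the groups from largest to smallest, the last one fractionally, until exactly half of the agents are covered. If this uses a fraction $1/\gamma$ of the groups, we call $\gamma$ the *imbalance*. Equal sizes give $\gamma=2$, the association above has $\gamma\le 3$, and sizes within a factor $r$ of each other give $\gamma\le r+1$.

For every list of sizes, the best Avg-of-Max distortion lies between $\gamma/4$ and $2\gamma+1$ in each of our models (Theorems 3.1 and 4.3). Hence constant distortion is possible exactly when it takes a constant fraction of the groups to form a majority. Table 1 gives the exact bounds over the instances with imbalance at most $\Gamma$. For $\Gamma=2$, its first row recovers the bounds of Amanatidis et al. for equal sizes.

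| | Full information | Ordinal information |
|---|---|---|
| Deterministic, sizes known or unknown | $\Gamma+1$ (Theorems 3.2, 3.4) | $2\Gamma+1$ (Theorems 4.2, 4.3) |
| Randomized, sizes unknown | $\Gamma+1$ (Theorems 3.3, 3.4) | $2\Gamma-1$ (Theorems 5.4, 5.5) |
| Randomized, sizes known | $\Gamma+1$ (Theorems 3.3, 3.4) | $\Gamma+1$ (Theorems 5.1, 5.3) |

*Table 1: Tight Avg-of-Max distortion of group-oblivious mechanisms on instances with imbalance at most $\Gamma$, for every $\Gamma\ge2$. The numbers of agents, groups and alternatives are unrestricted.*

Sections 3 and 4 treat full-information mechanisms and deterministic ordinal mechanisms. Standard rules, which use nothing about the sizes, turn out to be optimal.

Section 5 contains our main results, on randomized ordinal mechanisms. Knowing the sizes is of no use by itself, and randomization by itself saves only an additive $2$. Together they halve the leading term and match the full-information bound. In the optimal mechanism, each agent gives $1-\beta$ points to her favorite alternative and vetoes $\beta$ points, and the winner is drawn in proportion to the points that remain. The sizes are needed only to set $\beta$. We also find the exact trade-off when the sizes are unknown. Among mechanisms with finite distortion up to imbalance $\Gamma$, the best distortion up to imbalance $\Gamma_0\le\Gamma$ is $1+2\Gamma_0(1-1/\Gamma)$.

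Our upper bounds hold for every list of sizes. The bounds $\gamma+1$ (deterministic, full information), $2\gamma+1$ (deterministic, ordinal) and $\gamma+1$ (randomized, ordinal, known sizes) are tight for *each* distribution of relative group sizes, in the limit of many large groups. They need not be tight when only a few groups make up a majority. For deterministic full-information mechanisms, Appendix A covers that regime too: it gives the exact optimum for any fixed number of large groups with known sizes in general position.

### 1.2 Related Work

Avg-of-Max and Max-of-Avg were introduced by Anshelevich et al. (2022) for distributed voting, where each group first selects a representative. Abam et al. (2025) studied randomized distributed mechanisms. Such mechanisms rely on the partition, which ours cannot see. The group-oblivious model is due to Amanatidis et al. (2024), who suggested randomization as a direction for future work. Several of our lower-bound instances generalize theirs. Voudouris (2026) extended the model to matching and clustering, with bounds that are linear in $k$. We know of no earlier tight bounds for Avg-of-Max in terms of the group sizes, or for randomized group-oblivious mechanisms.

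For the social cost (the total distance), distortion $3$ is achieved by Random Dictatorship (Feldman et al., 2016; Anshelevich and Postl, 2017), and deterministically by Plurality Matching (Gkatzelis et al., 2020) and Plurality Veto (Kizilkaya and Kempe, 2022). The idea of stopping the veto process early and sampling from the remaining scores is also due to Kizilkaya and Kempe (2022), who showed that every stopping time gives social-cost distortion at most $3$. Our mechanism is a fractional version of their rule in which all agents veto equally, as in the simultaneous process of Kizilkaya and Kempe (2023). Time averages of that process have recently been used to lower the randomized distortion for the social cost (Ye, 2026; see also Cai et al., 2026). Our contribution is the analysis for hidden groups, where the stopping time matters and the right choice is optimal.

Finally, the proof of Theorem 3.4 is a form of the classical argument that a geometric median tolerates a minority of outliers (Lopuhaä and Rousseeuw, 1991).

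## 2 Preliminaries

An instance has a set $N$ of $n$ agents and a set $A$ of $m\ge2$ alternatives, located at (not necessarily distinct) points of a metric space with distance $d$. The agents are partitioned into a set $G$ of $k\ge2$ nonempty groups. Throughout, the cost of an alternative $x$ is its Avg-of-Max cost,

$$\mathrm{cost}(x)=\frac1k\sum_{g\in G}\max_{i\in g}d(i,x),$$

and $o$ denotes an alternative of minimum cost. The triangle inequality gives

$$\mathrm{cost}(w)\le\mathrm{cost}(o)+d(w,o)\qquad\text{for every } w\in A.\tag{1}$$

All our mechanisms are group-oblivious. They differ in what they see of the metric.

- A *full-information* mechanism sees all distances.
- An *ordinal* mechanism sees each agent's ranking of the alternatives by nondecreasing distance, with ties broken arbitrarily. We write $\mathrm{top}(i)$ for the first choice of agent $i$.

The *size vector* $\nu=(n_1,\dots,n_k)$ lists the group sizes in nonincreasing order. A *size-aware* mechanism is given $\nu$, but learns nothing about the group of any particular agent. A *size-oblivious* mechanism is given only $n$ and $k$.

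The *distortion* of a mechanism on a class of instances is the supremum of $\mathbb E[\mathrm{cost}(w)]/\mathrm{cost}(o)$ over the class, where $w$ is the possibly random winner and $0/0=1$.

**Imbalance.** Let $S_j=n_1+\dots+n_j$ and $S_0=0$. The *cover function* of $\nu$ is

$$c(u)=\frac1k\min\Big\{\sum_{j=1}^k z_j\;:\;z\in[0,1]^k,\ \sum_{j=1}^k n_jz_j\ge un\Big\},\qquad u\in[0,1].$$

The minimum is attained by taking the largest groups first. So $c$ is the piecewise linear function through the points $(S_j/n,\,j/k)$, and it is increasing and convex. The *imbalance* is

$$\gamma=\frac1{c(1/2)}\in[2,2k).$$

We write $\mathcal I_\Gamma$ for the class of instances with $\gamma\le\Gamma$. For $0<q\le n$, let $J(q)=\lceil k\,c(q/n)\rceil$, which is the smallest $j$ with $S_j\ge q$.

**Excess.** Let $h=J(n/2)$. The *excess* of $\nu$ is

$$\alpha=\frac1n\sum_{j<h}(n_j-n_h)\in[0,1/2).$$

This is the fraction of agents that must be removed so that no group is larger than $n_h$. On the interval $[S_{h-1}/n,\,S_h/n]$, which contains $1/2$, we have $c(u)=\frac{n}{kn_h}(u-\alpha)$. By convexity, $c$ lies above this line everywhere. Since $c(1/2)=1/\gamma$, this says that

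$$c(u)\ge\frac2\gamma\cdot\frac{u-\alpha}{1-2\alpha}\qquad\text{for all }u\in[0,1].\tag{2}$$

Setting $u=1$ and rearranging gives

$$\alpha\le\frac{\gamma-2}{2\gamma-2}.\tag{3}$$

**Truncated distances.** The upper bounds in Sections 3–5 estimate the optimal cost through the quantity

$$U(r)=\frac1n\sum_{i\in N}\min\Big\{\frac{d(i,o)}r,\,1\Big\},\qquad r>0,$$

which, given $o$, does not depend on the partition.

**Lemma 2.1.** *For every $r>0$, $\mathrm{cost}(o)\ge r\cdot c(U(r))$.*

*Proof.* For each group $g$, let $z_g=\max_{i\in g}\min\{d(i,o)/r,1\}\in[0,1]$. Then $\sum_g|g|\,z_g\ge nU(r)$, so $\frac1k\sum_g z_g\ge c(U(r))$ by the definition of $c$. Also $\mathrm{cost}(o)\ge\frac rk\sum_g z_g$. ∎

**Size vectors for the lower bounds.** We use two constructions.

- The *$t$-th blow-up* of $\nu$ replaces each group of size $n_j$ by $t$ groups of size $t^2n_j$. This preserves $c$, and hence $\gamma$. For large $t$, every group has more members than there are groups. As $t\to\infty$, the parameters of the blow-up satisfy $k\to\infty$ and $k/n\to0$, so
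$$J(n/2+k)/k\to1/\gamma.\tag{4}$$
- For $\Gamma\ge2$, the *flat vector* $F(\Gamma,k)$ has $\ell=\lceil2k/\Gamma\rceil$ groups of size $k$ and $k-\ell$ singletons. The large groups hold at least half of the agents, so $c(1/2)=n/(2k^2)\ge\ell/(2k)\ge1/\Gamma$. As $k\to\infty$, both $\ell/k$ and $n/k^2$ tend to $2/\Gamma$. Thus the imbalance is at most $\Gamma$ and tends to $\Gamma$.

In particular, a lower bound of $\gamma+1$ or $2\gamma+1$ on the blow-ups of every size vector implies a lower bound of $\Gamma+1$ or $2\Gamma+1$, respectively, on $\mathcal I_\Gamma$.

## 3 Full-Information Mechanisms

We give three lower bounds, all of which hold for size-aware mechanisms, and then a matching upper bound. The first applies to every size vector and involves no limit.

**Theorem 3.1.** *For every size vector $\nu$ with imbalance $\gamma$, any randomized size-aware full-information mechanism has distortion at least $\gamma/4$ on the instances with size vector $\nu$, even with two alternatives.*

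*Proof.* Take two alternatives at distance $1$, with $\lfloor n/2\rfloor$ agents at one and $\lceil n/2\rceil$ at the other. Let $a$ be an alternative chosen with probability at least $1/2$, and let $b$ be the other one. Let $j=J(n/2)$. Since $S_j\ge\lceil n/2\rceil$, the agents at $a$ may all belong to the $j$ largest groups. Then $\mathrm{cost}(b)\le j/k$ and $\mathrm{cost}(a)\ge(k-j)/k$, so the distortion is at least

$$\frac12+\frac12\cdot\frac{k-j}{j}=\frac k{2j}.$$

Finally, $j=\lceil k/\gamma\rceil\le2k/\gamma$ because $k/\gamma>1/2$. ∎

With many large groups, the bound for deterministic mechanisms rises to $\gamma+1$.

**Theorem 3.2.** *For every size vector $\nu$ with imbalance $\gamma$, any deterministic size-aware full-information mechanism has distortion at least $\gamma+1$ on the instances whose size vector is a blow-up of $\nu$, even with two alternatives on a line.*

*Proof.* Take the $t$-th blow-up for a large even $t$, and let $n$ and $k$ refer to it. Place the points as follows:

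- Alternative $b$ is at $0$ and alternative $a$ is at $1$.
- Each of the points $0$ and $1$ holds $n/2-k$ agents.
- Each of the points $-1$ and $2$ holds $k$ agents.

By reflection, we may assume that $a$ wins. Let $j=J(n/2+k)$. The $j$ largest groups have room for the $n/2+k$ agents who are not at $0$, so the following partition is possible:

- Each of the $j$ largest groups contains an agent at $-1$.
- The largest group also contains all $k$ agents at $2$.
- The other agents at $-1$ and the agents at $1$ take free places in the $j$ largest groups.
- The agents at $0$ take all remaining places.

Then $k\cdot\mathrm{cost}(b)=j+1$ and $k\cdot\mathrm{cost}(a)=2j+(k-j)=k+j$. By (4), the ratio tends to $\gamma+1$. ∎

On the class $\mathcal I_\Gamma$, randomization does not help.

**Theorem 3.3.** *For every $\Gamma\ge2$, any randomized size-aware full-information mechanism has distortion at least $\Gamma+1$ on $\mathcal I_\Gamma$.*

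*Proof.* Fix $m$, and take the size vector $F(\Gamma,k)$ with $k$ so large that $\ell\ge4m$. The metric space consists of $m$ segments of length $2$, called legs, joined at a common center.

- The midpoint of each leg holds one alternative and $k$ agents.
- The outer end of each leg holds $k$ agents.
- The other $n-2mk$ agents are at the center.

Some alternative $b$ is chosen with probability at most $1/m$. Consider the following partition:

- Each singleton group is an agent located at $b$.
- Each of the $\ell$ large groups contains an agent from the outer end of $b$'s leg.
- The $2(m-1)k$ agents on the other legs are placed within $4m$ of the large groups, which have $4m(k-1)$ free places.
- The remaining agents, who are all within distance $1$ of $b$, fill the large groups.

All agents are within distance $3$ of $b$, so $k\cdot\mathrm{cost}(b)\le\ell+8m$. Every alternative $x\ne b$ has $k\cdot\mathrm{cost}(x)\ge3\ell+2(k-\ell)=2k+\ell$. The distortion is therefore at least

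$$\Big(1-\frac1m\Big)\frac{2k+\ell}{\ell+8m}.$$

Letting $k\to\infty$ and then $m\to\infty$ gives $\Gamma+1$. ∎

The matching upper bound needs neither randomization nor the sizes.

**Theorem 3.4.** *On every instance with imbalance $\gamma$, an alternative $w$ of minimum total distance from the agents satisfies $\mathrm{cost}(w)\le(\gamma+1)\,\mathrm{cost}(o)$.*

*Proof.* Let $D=d(w,o)$. By (1) we may assume that $D>0$. For every agent $i$ we have $d(i,w)\ge|d(i,o)-D|$, and hence

$$d(i,o)-d(i,w)\le2\min\{d(i,o),D\}-D.$$

By the choice of $w$, the left-hand sides have a nonnegative sum. Therefore $U(D)\ge1/2$. Lemma 2.1 gives $\mathrm{cost}(o)\ge D/\gamma$, and (1) completes the proof. ∎

## 4 Deterministic Ordinal Mechanisms

All our lower bounds for ordinal mechanisms, here and in Section 5, come from one construction.

**Lemma 4.1.** *Fix a size vector and an integer $q$ with $0\le q\le n-k$. Suppose that there are two alternatives $a$ and $b$, that exactly $q$ agents rank $a$ first, and that an ordinal mechanism chooses $a$ with probability $p$. Then there is an instance on a line, with these rankings and this size vector, in which*

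$$\frac{\mathbb E[\mathrm{cost}(w)]}{\mathrm{cost}(o)}=1+\frac{2pk}{J(q+k)}.$$

*Proof.* Let $j=J(q+k)$, so that $S_j\ge q+j$. Put $b$ at $0$ and $a$ at $2$, and arrange the agents as follows:

- Each of the $j$ largest groups contains one supporter of $b$ located at $-1$.
- The supporters of $a$ are located at $1$ and take free places in these $j$ groups.
- The other supporters of $b$ are located at $0$ and take all remaining places.

Then $\mathrm{cost}(b)=j/k$ and $\mathrm{cost}(a)=(3j+2(k-j))/k=j/k+2$. The expected cost is $j/k+2p$. ∎

**Theorem 4.2.** *For every size vector $\nu$ with imbalance $\gamma$, any deterministic size-aware ordinal mechanism has distortion at least $2\gamma+1$ on the instances whose size vector is a blow-up of $\nu$, even with two alternatives on a line.*

*Proof.* Take the $t$-th blow-up for a large even $t$, and let each alternative be ranked first by half of the agents. Call the winner $a$ and apply Lemma 4.1 with $q=n/2$ and $p=1$. By (4), the ratio tends to $2\gamma+1$. ∎

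Call $w$ a *matching winner* if there is a bijection $\mu:N\to N$ such that every agent $i$ ranks $w$ at least as high as $\mathrm{top}(\mu(i))$. Every profile of rankings has a matching winner (Gkatzelis et al., 2020), and Plurality Veto returns one (Kizilkaya and Kempe, 2022). Amanatidis et al. (2024) used these alternatives for groups of equal size. Truncating the distances extends their argument to all sizes.

**Theorem 4.3.** *On every instance with imbalance $\gamma$, a matching winner $w$ satisfies $\mathrm{cost}(w)\le(2\gamma+1)\,\mathrm{cost}(o)$.*

*Proof.* Let $r=d(w,o)/2$. By (1) we may assume that $r>0$. Every agent $i$ satisfies

$$d(\mathrm{top}(i),o)\le d(i,\mathrm{top}(i))+d(i,o)\le2d(i,o).\tag{5}$$

Applying (5) to $\mu(i)$, we get

$$2r\le d(i,w)+d(i,o)\le d\big(i,\mathrm{top}(\mu(i))\big)+d(i,o)\le2d(i,o)+2d(\mu(i),o).$$

Hence $\min\{d(i,o)/r,1\}+\min\{d(\mu(i),o)/r,1\}\ge1$. Since $\mu$ is a bijection, summing over $i$ gives $U(r)\ge1/2$. By Lemma 2.1, $d(w,o)=2r\le2\gamma\cdot\mathrm{cost}(o)$, and (1) completes the proof. ∎

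## 5 Randomized Ordinal Mechanisms

So far, knowing the sizes has not changed any of the bounds on $\mathcal I_\Gamma$. For randomized ordinal mechanisms it does.

### 5.1 Known Sizes

**Theorem 5.1.** *For every size vector $\nu$ with imbalance $\gamma$, any randomized size-aware ordinal mechanism has distortion at least $\gamma+1$ on the instances whose size vector is a blow-up of $\nu$, even with two alternatives on a line.*

*Proof.* Use the rankings from the proof of Theorem 4.2. One of the two alternatives is chosen with probability $p\ge1/2$, so Lemma 4.1 and (4) give the bound. ∎

Random Dictatorship is far from this bound. If one group holds a quarter of the agents, then almost a quarter of the dictators can come from that group and support an alternative that is bad for every other group. By Lemma 4.1, the distortion is then linear in $k$ for large groups, even when $\gamma\le3$. A good mechanism must give almost no probability to such minorities, and yet randomize when the vote is close.

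For $\beta\in[0,1/2)$, the mechanism **Partial-Veto$(\beta)$** works as follows.

1. Every agent $i$ gives $1-\beta$ points to $\mathrm{top}(i)$.
2. In an arbitrary order, every agent removes a total of $\beta$ points. She removes them from her lowest-ranked alternative with a positive score, and moves up her ranking whenever a score reaches zero.
3. A total of $(1-2\beta)n$ points remain. The winner is drawn with probability proportional to its remaining score.

For $\beta=0$ this is Random Dictatorship. For larger $\beta$, the next lemma shows that the lottery can reach far from $o$ only if many agents are far from $o$.

**Lemma 5.2.** *Let $w$ be the winner of Partial-Veto$(\beta)$, and let $2r$ be the largest distance between $o$ and an alternative that wins with positive probability. If $r>0$, then*

$$U(r)\ge\beta+(1-2\beta)\,\frac{\mathbb E[d(w,o)]}{2r}.$$

*Proof.* For each agent $i$ and alternative $x$, define

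$$\delta_i=\min\Big\{\frac{d(i,o)}{r},1\Big\},\qquad\varphi(x)=\min\Big\{\frac{d(x,o)}{2r},1\Big\}.$$

We track the potential $\sum_x\mathrm{score}(x)\,\varphi(x)$, which starts at $0$.

By (5), $\varphi(\mathrm{top}(i))\le\delta_i$. So in step 1, agent $i$ raises the potential by at most $(1-\beta)\delta_i$.

For step 2, let $w^*$ be an alternative with a positive final score and $d(w^*,o)=2r$. Its score is positive throughout this step. Hence, if agent $i$ removes points from $x$, she ranks $w^*$ at least as high as $x$, and

$$2r\le d(i,w^*)+d(i,o)\le d(i,x)+d(i,o)\le d(x,o)+2d(i,o).$$

Dividing by $2r$ and truncating both terms at $1$ gives $\varphi(x)+\delta_i\ge1$. So agent $i$ lowers the potential by at least $\beta(1-\delta_i)$.

The net contribution of agent $i$ is therefore at most $(1-\beta)\delta_i-\beta(1-\delta_i)=\delta_i-\beta$. Summing over the agents,

$$(1-2\beta)\,n\cdot\mathbb E[\varphi(w)]\le n\,(U(r)-\beta).$$

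By the choice of $r$, every possible winner has $\varphi(w)=d(w,o)/(2r)$, which proves the lemma. ∎

The lemma subtracts $\beta$ from $U(r)$, while the bound (2) on the cover function subtracts $\alpha$. This suggests setting the veto strength equal to the excess.

**Theorem 5.3.** *On every instance with imbalance $\gamma$ and excess $\alpha$, and for every $\beta\in[\alpha,1/2)$, the winner $w$ of Partial-Veto$(\beta)$ satisfies*

$$\mathbb E[\mathrm{cost}(w)]\le\Big(1+\gamma\cdot\frac{1-2\alpha}{1-\alpha-\beta}\Big)\mathrm{cost}(o).$$

*In particular, the size-aware mechanism Partial-Veto$(\alpha)$ has distortion at most $\gamma+1$ on instances with imbalance $\gamma$.*

*Proof.* Let $r$ be as in Lemma 5.2. By (1) we may assume that $r>0$. Let $\theta=\mathbb E[d(w,o)]/(2r)\in[0,1]$. Since $\beta\ge\alpha$ and $\theta\le1$, the lemma gives

$$U(r)-\alpha\ge(\beta-\alpha)+(1-2\beta)\theta\ge(1-\alpha-\beta)\,\theta.$$

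By Lemma 2.1 and (2),

$$\mathrm{cost}(o)\ge r\cdot c(U(r))\ge\frac{2r}{\gamma}\cdot\frac{U(r)-\alpha}{1-2\alpha}\ge\frac{1-\alpha-\beta}{\gamma\,(1-2\alpha)}\cdot\mathbb E[d(w,o)].$$

Taking expectations in (1) completes the proof. ∎

### 5.2 Unknown Sizes

A size-oblivious mechanism cannot tell whether a minority is confined to one large group or spread over many. Guarding against the first case has a cost in the second, and we now determine this cost exactly.

**Theorem 5.4.** *Let $2\le\Gamma_0\le\Gamma$. If a randomized size-oblivious ordinal mechanism has finite distortion on $\mathcal I_\Gamma$, then its distortion on $\mathcal I_{\Gamma_0}$ is at least*

$$1+2\Gamma_0\Big(1-\frac1\Gamma\Big).$$

*In particular, every randomized size-oblivious ordinal mechanism has distortion at least $2\Gamma-1$ on $\mathcal I_\Gamma$. Both statements hold even with two alternatives on a line.*

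*Proof.* If $\Gamma=2$, the bound is $3$ and follows from Theorem 5.1. Otherwise, fix $u$ with $0<u<\frac{\Gamma-2}{2\Gamma-2}$. The upper bound on $u$ is equivalent to

$$\frac{1/2-u}{1-u}>\frac1\Gamma.\tag{6}$$

For large $k$, let $n$ be the number of agents in $F(\Gamma_0,k)$, so that $n/k^2\to2/\Gamma_0$. Consider two alternatives $a$ and $b$, where $q=\lfloor un\rfloor$ agents rank $a$ first. Let $p_k$ be the probability that the mechanism chooses $a$. We examine two size vectors with these values of $n$ and $k$, which the mechanism cannot tell apart.

*First vector.* There is one group of size $q+k$, and the other agents are split as evenly as possible into $k-1$ groups. These small groups have size asymptotic to $(1-u)n/k$. Covering half of the agents requires at least $n/2-q-k$ members of small groups, so

$$\liminf_{k\to\infty}c(1/2)\ge\frac{1/2-u}{1-u}.$$

By (6), the imbalance is at most $\Gamma$ for large $k$. Since $J(q+k)=1$, Lemma 4.1 gives an instance in $\mathcal I_\Gamma$ with ratio $1+2kp_k$. The distortion on $\mathcal I_\Gamma$ is finite, so $p_k\to0$.

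*Second vector.* Take $F(\Gamma_0,k)$. For large $k$, its large groups contain at least $n-q+k$ agents, so

$$\frac{J(n-q+k)}k=\frac1k\Big\lceil\frac{n-q+k}k\Big\rceil\to\frac{2(1-u)}{\Gamma_0}.$$

Apply Lemma 4.1 with the roles of $a$ and $b$ exchanged. Alternative $b$ is chosen with probability $1-p_k\to1$, so the distortion on $\mathcal I_{\Gamma_0}$ is at least $1+\Gamma_0/(1-u)$.

As $u$ tends to $\frac{\Gamma-2}{2\Gamma-2}$, the factor $1/(1-u)$ tends to $2(1-1/\Gamma)$. This proves the first statement. The second is the case $\Gamma_0=\Gamma$. ∎

One mechanism meets this bound for all $\Gamma_0$ at once.

**Theorem 5.5.** *Let $\Gamma\ge2$ and $\beta=\frac{\Gamma-2}{2\Gamma-2}$. For every $\Gamma_0\in[2,\Gamma]$, the distortion of Partial-Veto$(\beta)$ on $\mathcal I_{\Gamma_0}$ is at most $1+2\Gamma_0(1-1/\Gamma)$. In particular, its distortion on $\mathcal I_\Gamma$ is at most $2\Gamma-1$.*

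*Proof.* Consider an instance with imbalance $\gamma\le\Gamma_0$ and excess $\alpha$. The right-hand side of (3) increases with $\gamma$, so $\alpha\le\beta$ and Theorem 5.3 applies. Since $\beta<1/2$, we have $(1-2\alpha)(1-\beta)\le1-\alpha-\beta$. The ratio is therefore at most

$$1+\frac{\gamma}{1-\beta}=1+2\gamma\Big(1-\frac1\Gamma\Big)\le1+2\Gamma_0\Big(1-\frac1\Gamma\Big).\qquad∎$$

As $\Gamma$ ranges over $[2,\infty)$, this value of $\beta$ ranges over all of $[0,1/2)$. So every veto strength is optimal for some $\Gamma$.

Letting $\Gamma\to\infty$ in Theorem 5.4 shows that randomization gains nothing without some bound on the imbalance. A size-oblivious ordinal mechanism with finite distortion on every class $\mathcal I_\Gamma$ has distortion at least $2\Gamma_0+1$ on each $\mathcal I_{\Gamma_0}$, and Plurality Veto already achieves this deterministically.

## 6 Conclusion and Open Problems

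For Avg-of-Max, the loss caused by hiding the groups is governed by the fraction of the groups needed to form a majority. We found the best distortion on each class $\mathcal I_\Gamma$ for every combination of full or ordinal information, deterministic or randomized choice, and known or unknown sizes. On these classes, the sizes help only randomized ordinal mechanisms, and it suffices to know one number, the excess.

Several finer questions remain open.

- Theorem 3.3 uses flat size vectors. On the blow-ups of a given size vector, we know only that the best randomized full-information distortion lies between $\gamma/2+1$ (by the instance of Theorem 3.2) and $\gamma+1$.
- Appendix A gives exact bounds for a fixed number of groups. It would be interesting to have analogous bounds for ordinal mechanisms.
- A mechanism might know only that the size vector belongs to some given family. For the families studied here, two alternatives are the worst case for randomized ordinal mechanisms. We do not know whether this holds for every family that is closed under blow-ups.

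## Appendix A: Exact Full-Information Bounds for a Fixed Number of Groups

When few groups make up a majority, $\gamma+1$ can exceed the bound $k$ of Amanatidis et al. (2024). For deterministic size-aware mechanisms, we now give a bound that is at least as strong as both, and show that it is exact for large groups with sizes in general position.

Call a pair $(i,j)\in[k]^2$, possibly with $i=j$, *overlapping* if $S_{i-1}+S_{j-1}<n$. Every pair $(1,j)$ is overlapping. Call $y\in\mathbb R^k$ *feasible* if $y_1\ge\dots\ge y_k\ge0$ and $y_i+y_j\ge1$ for all overlapping pairs. Define

$$\rho(\nu)=\sup_{y\text{ feasible}}\ \frac{\sum_{j}\min\{y_1,\,y_j+1\}}{\sum_jy_j}.$$

The all-ones vector shows that $\rho(\nu)\ge1$. The numerator is at most $ky_1$, so $\rho(\nu)\le k$.

We also have $\rho(\nu)\le\gamma+1$. To see this, list the agents group by group, starting from the largest. The groups in positions $s$ and $n+1-s$ form an overlapping pair. Summing over $s$ shows that $z_j=\min\{y_j,1\}$ satisfies $\sum_jn_jz_j\ge n/2$. Hence $\sum_jy_j\ge k/\gamma$, while the numerator is at most $\sum_jy_j+k$.

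We say that $\nu$ is in *general position* if $S_i+S_j\ne n$ for all $i,j\in[k]$. Multiplying all sizes by an integer $t$ affects neither this property nor the value $\rho(\nu)$.

**Theorem A.1.** *Let $\nu$ be in general position, and let $t\ge2k$ be an integer. Any deterministic size-aware full-information mechanism has distortion at least $\rho(\nu)$ on the instances with size vector $t\nu$, even with two alternatives on a line.*

*Proof.* Fix a feasible $y$, and let $z_j=\min\{y_j,1\}$ and $e_j=\min\{y_1,y_j+1\}$. Here $n$ and $S_j$ refer to $\nu$.

We use $2k$ special agents and $n'=tn-2k$ ordinary agents. Split the ordinary agents $1,\dots,n'$ into consecutive blocks of sizes $tn_1-k-1,\ tn_2-1,\ \dots,\ tn_k-1$. Let $B(s)$ be the block of agent $s$, and let $\bar s=n'+1-s$.

We claim that $(i,j)=(B(s),B(\bar s))$ is always overlapping. This is clear if $i=1$ or $j=1$. Otherwise, the first $i-1$ blocks hold at most $s-1$ agents and the first $j-1$ blocks hold at most $\bar s-1$ agents, so

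$$\big(tS_{i-1}-k-(i-1)\big)+\big(tS_{j-1}-k-(j-1)\big)<tn-2k.$$

Thus $t(S_{i-1}+S_{j-1}-n)<2k\le t$. By integrality, $S_{i-1}+S_{j-1}\le n$, and general position makes this inequality strict. This proves the claim, and it follows that $z_{B(s)}+z_{B(\bar s)}\ge1$.

Place the points as follows:

- Alternative $b$ is at $0$ and alternative $a$ is at $1$.
- Ordinary agent $s$ is at $\frac12\big(z_{B(s)}+1-z_{B(\bar s)}\big)$, which lies in $[0,z_{B(s)}]$.
- For each $j\in[k]$, one special agent is at $e_j$ and one is at $1-e_j$.

This configuration is symmetric about $1/2$, so we may assume that $a$ wins. Let group $j$ consist of block $j$ and the special agent at $1-e_j$. Add the $k$ special agents at $e_1,\dots,e_k$ to group $1$. The size vector is then $t\nu$.

We have $0\le e_j\le y_1$. We also have $|1-e_j|\le y_j$, because $y_1+y_j\ge1$. So every member of group $j$ is within distance $y_j$ of $b$, while some member is at distance $e_j$ from $a$. The distortion is at least $\sum_je_j/\sum_jy_j$. Taking the supremum over $y$ proves the theorem. ∎

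**Theorem A.2.** *For every size vector $\nu$, there is a deterministic size-aware full-information mechanism with distortion at most $\rho(\nu)$ on the instances with size vector $\nu$.*

*Proof.* Write $\rho=\rho(\nu)$. For an alternative $x$, let $v_j(x)$ be the $(S_{j-1}+1)$-th largest distance from an agent to $x$. At most $S_{j-1}$ agents are farther than $v_j(x)$ from $x$. So, for an overlapping pair $(i,j)$ and any alternatives $x,x'$, some agent is within $v_i(x)$ of $x$ and within $v_j(x')$ of $x'$. Hence

$$v_i(x)+v_j(x')\ge d(x,x').\tag{7}$$

For vectors $y,y'$ and a number $D\ge0$, let

$$\Psi(y,y',D)=\sum_j\min\{y'_1,\,y_j+D\}-\rho\sum_jy_j.$$

This function is superadditive. Say that $x$ *beats* $x'$ if $\Psi\big(v(x),v(x'),d(x,x')\big)>0$. The mechanism returns an alternative that is not beaten.

We first show that such an alternative exists. If it does not, there is a cycle $x_1,\dots,x_L,x_{L+1}=x_1$ in which each $x_{s+1}$ beats $x_s$. Let

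$$y=\sum_{s=1}^Lv(x_s),\qquad D=\sum_{s=1}^Ld(x_s,x_{s+1}).$$

Superadditivity gives $\Psi(y,y,D)>0$. Since $y$ is nonincreasing, $\Psi(y,y,0)=(1-\rho)\sum_jy_j\le0$, and so $D>0$. Summing (7) along the cycle shows that $y/D$ is feasible. Then $\Psi(y,y,D)>0$ contradicts the definition of $\rho$.

Now let $w$ be unbeaten, and let $D=d(w,o)$. Let $M_1\ge\dots\ge M_k$ be the values $\max_{i\in g}d(i,o)$, $g\in G$, in sorted order. The $S_{j-1}+1$ agents farthest from $o$ meet at least $j$ groups, so $M_j\ge v_j(o)$. No agent is farther than $v_1(w)$ from $w$. Therefore

$$
\begin{aligned}
k\cdot\mathrm{cost}(w)&\le\sum_j\min\{v_1(w),\,M_j+D\}\\
&\le\sum_j\min\{v_1(w),\,v_j(o)+D\}+\sum_j\big(M_j-v_j(o)\big)\\
&\le\rho\sum_jv_j(o)+\sum_j\big(M_j-v_j(o)\big)\\
&\le\rho\sum_jM_j=\rho\,k\cdot\mathrm{cost}(o).
\end{aligned}
$$

The third inequality holds because $o$ does not beat $w$, and the fourth because $\rho\ge1$. ∎

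For example, consider three large groups whose sizes are known and not all equal.

- If one group holds a strict majority, then $(1,0,0)$ is feasible and the best deterministic distortion is $3$.
- If every group holds less than half of the agents, then $(1,\frac12,0)$ is feasible and has ratio $2$. Every feasible $y$ has $y_2\ge\frac12$, so the numerator is at most $2y_1+y_3+1\le2\sum_jy_j$. The best deterministic distortion is exactly $2$.
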